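# Distributed Minimization of the Regularized Risk on Arbitrarily Partitioned Data with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data are often divided so that no machine holds a complete example. We study the arbitrary partition model, in which the $m\times d$ data matrix is the sum of $s$ matrices held by different servers. Standard high-accuracy solvers must then exchange a vector of length $m$ in each of polynomially many iterations. We show that $\tilde O(s(m+d^2))$ bits suffice to minimize the regularized risk, for any convex Lipschitz losses and any convex regularizer, with polylogarithmic dependence on the accuracy. In particular, a separating hyperplane can be found at this cost, with polylogarithmic dependence on the margin. We also prove an $\Omega(s(m+d^2))$ lower bound for $m\ge 2d$. This determines the communication complexity of both problems up to logarithmic factors.

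## 1 Introduction

A linear predictor is usually trained by solving
$$\min_{w\in\mathbb R^d}\;P(w):=\phi(w)+\sum_{i=1}^m \ell_i(\langle w,x_i\rangle).\tag{1}$$
The examples $x_i$ are the rows of a matrix $X$. Each loss $\ell_i$ is convex and includes the label, and the regularizer $\phi:\mathbb R^d\to[0,\infty]$ is convex with $\phi(0)=0$. Support vector machines, logistic regression and quantile regression have this form, with or without norm constraints. Solved to high accuracy, (1) also covers finding a separating hyperplane, or an approximate solution of any system of linear inequalities.

We consider (1) in the *arbitrary partition model* [10, 13]. Server $q\in\{1,\dots,s\}$ holds an integer matrix $X^{(q)}$, and $X=\sum_qX^{(q)}$. The servers talk to a coordinator, who must output the predictor. The cost is the total number of bits sent. Local computation is free and random coins are public. The model includes partitions by examples, by features and by blocks, as well as counts aggregated over several sites. We take $\phi$ and the $\ell_i$ to be public, since publishing the labels costs only $\tilde O(sm)$ bits.

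When every example resides on one server, good protocols are known for regression and linear programming [6, 20]. They rely on a server being able to evaluate its own examples. Li, Lin and Woodruff [13] point out that it is unclear how to extend such protocols to arbitrary partitions, and they give protocols for $\ell_p$ regression whose cost is polynomial in $1/\varepsilon$. Finding a separator calls for much higher accuracy, because a single example can decide the answer.

The obstacle is that nobody knows the predictions $Xw$. Computing a subgradient in the usual way costs every server $m$ numbers. A cutting-plane method repeats this $\tilde O(d)$ times, which is no better than sending the whole matrix. A direct implementation of the interior point method of [12], for linear programs, repeats it $\tilde O(\sqrt d)$ times. We ask whether the cost per example has to grow with the dimension at all, and show that it does not. Our contributions are:

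- We give a protocol that solves (1) to accuracy $\varepsilon$ with $\tilde O(s(m+d^2))$ bits, where $\varepsilon$ enters only through logarithms.
- Its core is a cutting-plane method whose $\tilde O(d)$ dual vectors can all be published at a total cost of $\tilde O(m+d^2)$ bits per server.
- We prove that $\Omega(s(m+d^2))$ bits are necessary, already for finding a separator of separable data.

## 2 Reformulating the Regularized Risk

Let $M\ge1$ bound the entries of every $X^{(q)}$ and the Lipschitz constant of every $\ell_i$, and let $\varepsilon\le1$. Put $\Lambda=2mdsM/\varepsilon$. A quantity is *polynomial* if it is at most $\Lambda^{O(1)}$, and $\tilde O$ hides powers of $\log\Lambda$. Let $L=\lceil C_0\ln\Lambda\rceil$. The constant $C_0$ is chosen last, so that $2^L$ exceeds the polynomial quantities that occur below.

Call a real matrix $B$ *shared* if its entries are polynomially bounded and it is a sum of matrices $B^{(q)}$ known to the respective servers. The shares themselves may be very large. For public vectors $a,z$ with entries at most $2^{O(L)}$, everyone can learn $a^\top Bz$ to precision $2^{-CL}$, for any constant $C$, using $O(sL)$ bits. Each server rounds $a^\top B^{(q)}z$ to a multiple of $2^{-CL}/s$. It sends the resulting integer modulo a number exceeding twice the largest possible magnitude of the total. The coordinator adds these and announces the result. We call this a *measurement*. All our communication consists of measurements, so all parties see the same transcript and can compute the same iterates.

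By preconditioning and repeatedly interpolating the losses (Appendix A), we reduce (1) to $O(\log\Lambda)$ problems of the form
$$\inf_{z\in Z}\;F(z):=\langle c,z\rangle+\|Bz\|_1 .\tag{2}$$
Here $B\in\mathbb R^{n\times k}$ is shared, $n=\tilde O(m)$ and $k\le d+2$. The vector $c$ and the convex set $Z$ are public and polynomially bounded. Problem (2) is a saddle-point problem, since
$$F(z)=\max_{\alpha\in[-1,1]^n}\langle c+B^\top\alpha,\;z\rangle .\tag{3}$$

We use two properties of (3). First, the expression being maximized is linear in the data, so it splits over any division of the entries. Matsushima et al. [15] exploit this to distribute stochastic updates over blocks of the matrix. For us it means that, once $\alpha$ is public, $g=c+B^\top\alpha$ costs $k$ measurements. Second, every $\alpha$ in the box gives a valid lower bound on $F$. We may therefore use a noisy $\alpha$ that is cheap to publish, provided it stays in the box.

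### 2.1 Noisy Dual Vectors

Write $\theta=Bz$ for the residuals, and let $\lambda(u)=1+|u|$. Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=\frac2\pi\arctan u$. Let
$$G(z)=\langle c,z\rangle+\sum_i\psi(\theta_i),\qquad D(z',z)=G(z')-G(z)-\langle\nabla G(z),z'-z\rangle .$$
Let $T$ be the least power of two with $T\ge3kL$, and put
$$h=1+\log_2T,\qquad \delta=\frac1{2h},\qquad \sigma=\frac1{200hL}.$$

A *view* of $z$ is a public pair $(\hat\theta,\rho)\in\mathbb C^n\times\mathbb R^n$, consisting of noisy residuals and their approximate scales. The *exact view* has $\hat\theta=\theta$ and $\rho_i=\lambda(\theta_i)$. A view of $z'$ is *updated* to a view of $z$ as follows. With $\Delta=B(z-z')$ and $\theta=Bz$, set
$$(\hat\theta_i,\rho_i)\leftarrow\begin{cases}(\theta_i,\ \lambda(\theta_i))&\text{if }|\Delta_i|>\delta\rho_i\quad\text{(a reset)},\\ (\hat\theta_i+\Delta_i+\sigma\rho_i\gamma_i,\ \rho_i)&\text{otherwise.}\end{cases}\tag{4}$$
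The real and imaginary parts of the $\gamma_i$ are independent standard Gaussians. The dual vector and the *cut* of a view are
$$\alpha_i=\operatorname{Re}\psi'(\hat\theta_i),\qquad g=c+B^\top\alpha .$$

Update (4) changes all $n$ coordinates, yet it can be sampled with only $\tilde O(1+D(z',z))$ measurements. The reason is that a Gaussian with a small mean is almost a centered Gaussian, which public coins provide for free. The imaginary noise removes the bias. Since $\psi'$ is holomorphic near the real axis, its average over a small circle equals its value at the center.

Views are always computed after rounding the coordinates of the points to multiples of $2^{-L}$. We will arrange that the entries of $B$ are multiples of a power of two that is at least $\Lambda^{-O(1)}$. One measurement then gives any residual of a rounded point exactly.

## 3 The Distributed Protocol

A cutting-plane method keeps a convex set of candidates and cuts it through its centroid $p_t$. Consecutive centroids may have very different residuals, so we cannot afford a view of each. Instead we search along a segment from an anchor point towards $p_t$, and stop where the estimated slope of $G$ changes sign. The cut obtained there can be placed through $p_t$. Up to noise, the divergence travelled is paid for by a decrease in $G$.

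Noise would accumulate if each view were derived from the previous one. We therefore derive view $t$ from view $\pi(t)$, where $\pi(t)$ is $t$ with its lowest nonzero binary digit cleared. Every view is then at most $h$ updates away from the exact one. This requires us to control movement over long time intervals as well as short ones. We do so by anchoring step $t$ at the average of the iterates indexed by
$$A(t)=\{t-2^j:\ j\ge0,\ 2^j\text{ divides }t\}.$$
This set contains $\pi(t)$, and the decreases in $G$ telescope separately for each $j$.

Formally, let $\bar z$ be the anchor and $z(\eta)=\bar z+\eta(p_t-\bar z)$, where $\eta\in[0,1]$ is a multiple of $\omega=2^{-L}$. A *probe* at $\eta$ with budget $b$ tries to update a copy of the view of $z_{\pi(t)}$ to a view of $z(\eta)$. It is *abandoned* if the budget runs out, as specified in Lemma 2. Otherwise it measures the slope $\langle g,p_t-\bar z\rangle$, and it is *descending* if the result is negative. Centroids and volumes are taken in the affine hull of $Z$.

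**Algorithm 1** (one stage, started from $z_0\in Z$)

1. Compute the exact view of $z_0$, and set $Z_1=Z$.
2. For $t=1,\dots,T$, as long as $Z_t\neq\emptyset$:
   1. Let $p_t$ be the centroid of $Z_t$, and let $\bar z$ be the average of $z_a$ over $a\in A(t)$. Set $b=1$ and $\mathrm{lo}=-\omega$.
   2. Set $\mathrm{hi}=1+\omega$. While $\mathrm{hi}-\mathrm{lo}>\omega$, probe a middle grid point with budget $b$. Move $\mathrm{lo}$ there if the probe is descending, and move $\mathrm{hi}$ there otherwise.
   3. If $\mathrm{lo}=1$, accept the probe at $1$. Otherwise accept the probe at $\mathrm{hi}$, unless it was abandoned. In that case double $b$ and return to step 2.2.
   4. Let $z_t=z(\eta_t)$ be the accepted point, and keep its view. Measure its cut $g_t$, obtaining $\tilde g_t$ with $|\langle\tilde g_t-g_t,z\rangle|\le\frac12$ on $Z$.
   5. Set $Z_{t+1}=\{z\in Z_t:\langle\tilde g_t,z-p_t\rangle<0\}$.
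3. Return the $z_t$ that minimizes $\langle\tilde g_t,z_t\rangle$.

A stage reduces the error in (2) from $16n$ to $8n$. The full protocol doubles $F$ between stages.

### 3.1 Communication Analysis

The main difficulty in the analysis is that a view is reused long after its noise has been published, so later iterates depend on that noise. We first show that all views satisfy a subgradient inequality with additive error $\tilde O(d)$, however the points are chosen. We then combine this inequality with the telescoping above to bound the total movement.

**Theorem 1.** *There is a protocol using $\tilde O(s(m+d^2))$ bits and $\tilde O(d)$ rounds whose output $\hat w$ satisfies, with probability at least $0.99$,*
$$P(\hat w)\le P(w)+\varepsilon\qquad\text{for all }w\text{ with }\|Xw\|_\infty\le M .$$

**Proof:** See Appendix A.

No assumption is made on the conditioning of $X$, on smoothness or on strong convexity.

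In the *separation problem* the labels are absorbed into the rows. We are promised a $w$ with $1\le\langle w,x_i\rangle\le M$ for all $i$, and must find $\hat w$ with $\langle\hat w,x_i\rangle>0$ for all $i$. This is Theorem 1 with the hinge loss, $\phi=0$ and $\varepsilon=\frac12$. Since $M$ enters only through logarithms, the cost is polylogarithmic in the inverse of the Euclidean margin.

**Theorem 2.** *Let $s\ge2$, $d\ge3$, $m\ge2d$ and $M\ge2000\,mds$. Any protocol that solves the separation problem with probability at least $0.99$ uses $\Omega(s(m+d^2))$ bits in the worst case.*

**Proof:** See Appendix B.

Thus both problems have communication complexity $\tilde\Theta(s(m+d^2))$. When $m\ge d^2$, each server exchanges polylogarithmically many bits per example over the entire run. Up to logarithms, training then costs as much as computing the predictions of one given model.

## 4 Related Work

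Vempala, Wang and Woodruff [20] studied the bit complexity of linear systems, regression and linear programming when rows are partitioned. Ghadiri et al. [6] improved several of their bounds, obtaining $\tilde O(sd^{1.5}+d^2)$ for well-conditioned linear programs in that model. They also save communication by discarding high-order bits.

For arbitrary partitions, Li, Lin and Woodruff [13] obtained the tight bound $\tilde\Theta(sd^2+sd/\varepsilon)$ for least squares, and bounds polynomial in $1/\varepsilon$ for other $\ell_p$ losses. Linear sketches for logistic regression [16] apply in this model too, again with polynomial dependence on $1/\varepsilon$. We are not aware of an earlier protocol for separation, or for (1) in general at high accuracy, whose cost per example is independent of $d$.

The closest sequential results are nearly linear time interior point methods for tall dense linear programs [3, 4] and for empirical risk minimization [14]. They maintain approximate residuals by using sketches to detect large changes, and we use this idea as well. They also maintain leverage scores and an approximate Hessian, neither of which is needed here. We do not know of a distributed analysis of their data structures.

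Several other ingredients have precedents. Querying between an inner and an outer point is known as in-out separation [2]. Karmarkar, O'Carroll and Sidford [11] regularize towards several earlier iterates to control total movement in matrix games, and our anchor is a line-search counterpart of that device. Rejection sampling with shared coins is a standard way to simulate a channel [8]. Stefanski [19] removed the bias of a nonlinear function of a Gaussian mean by adding imaginary noise. Successive piecewise linear approximation of separable objectives appears in [9]. The lower bound uses symmetrization [17], as does [13].

## 5 Discussion and Conclusion

We determined, up to logarithmic factors, the communication needed to find a separating hyperplane or minimize a convex regularized risk on arbitrarily partitioned data with $m\ge2d$.

Some questions remain. We count only communication, and the protocol computes exact centroids. It uses $\tilde O(d)$ rounds, and it would be useful to reach the same number of bits in fewer. Finally, our $\Omega(sm)$ bound holds for weight vectors of constant norm, while our $\Omega(sd^2)$ bound uses exponentially large weights. We have not shown that the $d^2$ term is necessary when $m\ll d^2$ and the weights are polynomially bounded.

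## References

[1] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[2] W. Ben-Ameur, J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. *Networks*, 2007.

[3] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[4] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

[5] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

[7] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

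[8] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

[9] D. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *JACM*, 1990.

[10] R. Kannan, S. Vempala, D. Woodruff. Principal component analysis and higher correlations for distributed data. *COLT*, 2014.

[11] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[12] Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[13] Y. Li, H. Lin, D. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. *COLT*, 2023.

[14] Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.

[15] S. Matsushima, H. Yun, X. Zhang, S. V. N. Vishwanathan. Distributed stochastic optimization of the regularized risk. arXiv preprint, 2014.

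[16] A. Munteanu, S. Omlor. Turnstile $\ell_p$ leverage score sampling with applications. arXiv:2406.00339, 2024.

[17] J. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SIAM J. Comput.*, 2016.

[18] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

[19] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

[20] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

## Appendix A. Proof of the Upper Bound

We analyze one stage and then give the reduction from (1). The polynomial bounds on $B$, $c$ and $Z$ do not depend on $C_0$. Hence $F$, $G$, $D$ and all cuts with $\alpha\in[-1,1]^n$ have polynomial Lipschitz constants near $Z$. Rounding a point, or changing $\eta$ by $\omega$, therefore changes each expression below by less than any prescribed constant.

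We begin with the scalar facts. Write $D_\psi(a,b)=\psi(a)-\psi(b)-\psi'(b)(a-b)$, so that $D(z',z)=\sum_iD_\psi((Bz')_i,(Bz)_i)$.

**Lemma 1.** *Let $a,b$ be real and $u=(a-b)/\lambda(b)$. Then:*

1. $\frac1{2\lambda(b)}\le1-|\psi'(b)|\le\frac2{\lambda(b)}$.
2. $D_\psi(a,b)\ge\frac1{16}\min\{1,(a-b)^2/\lambda(a)^2\}$.
3. $D_\psi(a,b)\ge\frac1{16}\min\{u^2,|u|\}$.
4. *$\psi'$ is holomorphic on the disc $|\zeta-b|\le\lambda(b)/100$, and there $|\psi'(\zeta)-\psi'(b)|\le\frac1{32\lambda(b)}$.*

*Proof.* We have $\psi''(x)=\frac2{\pi(1+x^2)}$, which lies between $\frac1{2\lambda(x)^2}$ and $\frac2{\lambda(x)^2}$. Integrating from $|b|$ to infinity gives part 1.

The divergence $D_\psi(a,b)$ is the integral of $|x-a|\psi''(x)$ over the interval between $a$ and $b$. For part 2, keep the points within $r=\min\{|a-b|,\lambda(a)\}$ of $a$. There $\psi''\ge1/(8\lambda(a)^2)$, so the integral is at least $r^2/(16\lambda(a)^2)$. For part 3, keep the points within $r=\min\{|a-b|,\lambda(b)\}$ of $b$. The integral is then at least $r|a-b|/(16\lambda(b)^2)$.

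The branch cuts of $\arctan$ start at $\pm\mathrm i$ and have distance $\sqrt{1+b^2}\ge\lambda(b)/\sqrt2$ from $b$. On the disc, $|\zeta\pm\mathrm i|\ge\lambda(b)/2$, so $|\psi''(\zeta)|\le3/\lambda(b)^2$. Part 4 follows. ∎

By part 1, $0\le F(z)-G(z)\le2\sum_i\ln\lambda(\theta_i)=O(nL)$ on $Z$.

In any view used by Algorithm 1, coordinate $i$ has undergone at most $h$ updates since it was last exact. In that time its residual moved by at most $h\delta\rho_i=\rho_i/2$. Hence
$$\tfrac12\rho_i\le\lambda(\theta_i)\le\tfrac32\rho_i .\tag{5}$$

Let $\nu$ be the law of a vector of $n$ independent complex Gaussians as in (4), each conditioned on having modulus at most $L$. The next lemma implements the update.

**Lemma 2.** *An update from $z'$ to $z$ with budget $b$ can be carried out with $O(bL)$ measurements in $O(L)$ rounds. Given the past, the following hold apart from an error of $O(nLe^{-L})$ in total variation.*

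1. *If it completes, it performs (4) with $\gamma\sim\nu$.*
2. *It is abandoned only if $b\le\Gamma\,(1+D(z',z))$, where $\Gamma=\tilde O(1)$.*

*It is never abandoned when $b\ge2n$.*

*Proof.* Put $v_i=\Delta_i/(\sigma\rho_i)$. For a public vector $y$, the value $\langle y,v\rangle$ is one measurement. We must find the coordinates to reset, and publish a sample $y\sim N(v,I)$ on the others. Indeed, $\sigma\rho_iy_i$ is the real part of the increment in (4). The imaginary part comes directly from the public coins.

*Splitting.* Visit blocks of coordinates recursively, starting from $\{1,\dots,n\}$. For a singleton, read both residuals exactly, which suffices to apply (4). For a larger block $J$, estimate $\|v_J\|_2$ within a factor $1.1$, up to measurement precision. This takes $O(L)$ measurements with random sign vectors and fails with probability at most $e^{-L}$ [1]. If the estimate exceeds $3/(4L)$, split $J$ in halves and visit both. Abandon the update if more than $b$ blocks would be visited. No noise is drawn until the splitting is finished. There are fewer than $2n$ possible blocks.

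Suppose the estimates are correct. Each split block then has $\sum_{i\in J}\min\{1,v_i^2\}\ge1/(4L^2)$. Blocks at the same depth are disjoint, so the number visited is $O(1+L^3\sum_i\min\{1,v_i^2\})$. Let $\theta'$ be the residuals of $z'$. By (5) and Lemma 1(2),
$$\min\{1,v_i^2\}\le36\,\sigma^{-2}D_\psi(\theta_i',\theta_i).$$
This proves part 2.

*Sampling.* A non-singleton block $J$ that was not split has $\|v_J\|_2\le1/L$. It contains no reset, since a reset requires $|v_i|>100L$. Draw $y\sim N(0,I_J)$ publicly, measure $\langle y,v_J\rangle$, and accept with probability $\min\{1,e^{\langle y,v_J\rangle-1}\}$. Each trial succeeds with probability at least $1/(2e)$, so $O(L)$ trials suffice except with probability $e^{-L}$.

The density of an accepted $y$ is proportional to the density of $N(v_J,I)$ multiplied by $\min\{1,e^{1-\langle y,v_J\rangle}\}$. Under $N(v_J,I)$, the variable $\langle y,v_J\rangle$ has mean and variance $\|v_J\|_2^2\le L^{-2}$. It therefore exceeds $1$ with probability at most $e^{-L}$, and the accepted law is within $e^{-L}$ of $N(v_J,I)$.

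Measuring to precision $e^{-L}$ adds an error of $O(Le^{-L})$ per block. We count it as a failure if any Gaussian drawn has modulus above $L$. This event and the conditioning in $\nu$ both fit within the stated error. ∎

A stage makes $O(TL^2)$ probes. Applying Lemma 2 to them in order, we can couple the stage with an i.i.d. sequence $\gamma^{(1)},\gamma^{(2)},\ldots\sim\nu$ so that the $j$-th completed update uses $\gamma^{(j)}$. This coupling and all norm estimates succeed except with probability $O(TnL^3e^{-L})$. We work on that event.

**Lemma 3.** *There is a $K=O(hkL)$ such that, except with probability $e^{-L}$, every view in the stage has the following properties. If it is a view of $z$ with cut $g$, then for all $z'\in Z$,*
$$\langle g,z'\rangle\le F(z'),\qquad \langle g,z\rangle\ge F(z)-3n-1,\tag{6}$$
$$G(z')\ge G(z)+\langle g,z'-z\rangle+\tfrac12D(z',z)-K .\tag{7}$$

*Proof.* First take all points to be rounded. By (5),
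$$|\hat\theta_i-\theta_i|\le h\sigma\rho_iL\le\lambda(\theta_i)/100 .$$
Put $\xi_i=\alpha_i-\psi'(\theta_i)$. Lemma 1(4) gives $|\xi_i|\le1/(32\lambda(\theta_i))$. Together with Lemma 1(1), this yields $|\alpha_i|\le1$ and $|\theta_i|-\alpha_i\theta_i\le3$. This proves (6).

For (7), fix in advance three things:

- a chain of at most $h+1$ rounded points ending at $z$;
- the distinct indices of the vectors $\gamma^{(j)}$ used along the chain;
- a rounded comparison point $z'$, with residuals $\theta'$.

The chain alone determines the resets and scales in (4). Each $\hat\theta_i-\theta_i$ is therefore a fixed linear combination of the $i$-th coordinates of the chosen vectors. These variables are independent across $i$ and invariant under rotations of $\mathbb C$. The mean value property of holomorphic functions gives $\mathbb E\,\xi_i=0$.

Let $Y_i=\xi_i(\theta_i'-\theta_i)$ and $u_i=(\theta_i'-\theta_i)/\lambda(\theta_i)$. Then $Y_i$ has mean zero and $|Y_i|\le|u_i|/32$. By Hoeffding's lemma and Lemma 1(3),
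$$\ln\mathbb E\,e^{Y_i}\le\min\Big\{\frac{u_i^2}{2048},\frac{|u_i|}{32}\Big\}\le\tfrac12D_\psi(\theta_i',\theta_i).$$
By Markov's inequality, $\sum_iY_i\le\frac12D(z',z)+K-1$ except with probability $e^{1-K}$.

There are $e^{O(hkL)}$ choices of chain, indices and comparison point. For a suitable $K=O(hkL)$, the bound holds for all of them simultaneously except with probability $e^{-L}$. In particular it holds for those that the algorithm selects. Finally,
$$G(z')=G(z)+\langle g,z'-z\rangle+D(z',z)-\sum_iY_i .$$
This gives (7). The spare $1$ in (6) and in $K$ absorbs the rounding. ∎

We can now bound the cost and the error of a stage. Let $F^*=\inf_ZF$.

**Lemma 4.** *If $F(z_0)\le F^*+16n$, the stage uses $\tilde O(n+k^2)$ measurements.*

*Proof.* At step $t$, let $V(\eta)=\sum_{a\in A(t)}D(z_a,z(\eta))$ and $V_t=V(\eta_t)$. With $f(\eta)=G(z(\eta))$, the choice of anchor gives
$$V(\eta)=\sum_{a\in A(t)}G(z_a)-|A(t)|\,\big(f(\eta)-\eta f'(\eta)\big).$$
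Hence $V'(\eta)=|A(t)|\,\eta f''(\eta)\ge0$.

*Cost of a step.* Suppose the budget $b$ is doubled because the probe at $\mathrm{hi}=\mathrm{lo}+\omega$ was abandoned. The value $\mathrm{lo}$ never decreases, so $\eta_t\ge\mathrm{hi}$. Since $\pi(t)\in A(t)$, Lemma 2 gives
$$b\le\Gamma(1+V(\mathrm{hi}))\le\Gamma(1+V_t).$$
The last budget is thus at most $2\Gamma(1+V_t)$. Each bisection makes $O(L)$ probes. Including the measurement of its cut, step $t$ uses $\tilde O(k+V_t)$ measurements.

*Total movement.* We claim that
$$V_t\le2\sum_{a\in A(t)}\big(G(z_a)-G(z_t)+K+2\big).\tag{8}$$
If $\eta_t=0$, this follows from $V(0)=\sum_a(G(z_a)-G(\bar z))\ge0$. Otherwise there was a descending probe at some $\eta$ within $\omega$ of $\eta_t$. Its measured slope was negative, so its true slope is at most $1$, and
$$\sum_{a\in A(t)}\langle g,z_a-z(\eta)\rangle=-|A(t)|\,\eta\,\langle g,p_t-\bar z\rangle\ge-|A(t)| .$$
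Sum (7) over $z'=z_a$ for this probe, and then move from $\eta$ to $\eta_t$. This proves (8).

Now sum (8) over $t$. For fixed $j$, the terms $G(z_{t-2^j})-G(z_t)$ with $2^j\mid t$ telescope. Their sum is at most $G(z_0)-\inf_ZG=O(nL)$. There are $h$ values of $j$, and $\sum_t|A(t)|\le2T$. Therefore
$$\sum_tV_t=O(hnL+TK)=\tilde O(n+k^2).$$
The exact view of $z_0$ takes another $n$ measurements. ∎

**Lemma 5.** *The stage returns a point $z_{\rm out}\in Z$ with $F(z_{\rm out})\le F^*+8n$.*

*Proof.* Every iterate is a convex combination of points of $Z$. Moreover $\langle g_t,p_t-z_t\rangle\ge-1$, because either $z_t=p_t$ or the accepted probe had nonnegative measured slope.

Grünbaum's theorem [7] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The final candidate set is therefore empty or has volume less than $e^{-kL}\operatorname{vol}(Z)$.

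Fix $z^*\in Z$. The set $(1-e^{-L})z^*+e^{-L}Z$ has volume at least $e^{-kL}\operatorname{vol}(Z)$, and $F\le F(z^*)+1$ on it. So one of its points $z$ is removed at some step $t$, which implies $\langle g_t,z-p_t\rangle\ge-1$. By (6),
$$\langle g_t,z_t\rangle\le\langle g_t,z\rangle+2\le F(z^*)+3 .$$
The choice of output and (6) now give $F(z_{\rm out})\le F(z^*)+3n+5\le F(z^*)+8n$. ∎

**Solving (2).** Suppose we want inverse polynomial accuracy. Multiply $F$ and the target accuracy by a large polynomial integer, and let each server round its share of $B$ to integers. This perturbs $F$ on $Z$ by at most $nks\sup_{z\in Z}\|z\|_\infty$, which is negligible compared with the scaled target.

Then run stages on $2^jF$ for consecutive integers $j$, each started from the previous output. Begin with $j$ so negative that $2^jF$ varies by at most $16n$ on $Z$. Lemma 5 supplies the hypothesis of Lemma 4 for the following stage. After $O(\log\Lambda)$ stages, the error $8n2^{-j}$ is below the target. The total is $\tilde O(n+k^2)$ measurements in $\tilde O(k)$ rounds.

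**Proof of Theorem 1.** *Preconditioning.* A scaled random sign matrix $S$ with $O(d)$ rows satisfies, with probability at least $0.999$,
$$\tfrac12\|Xw\|_2\le\|SXw\|_2\le2\|Xw\|_2\qquad\text{for all }w$$
(see [5]). Since $SX$ is an integer matrix up to a known scale, $O(d^2)$ measurements give it exactly.

Let the columns of $E$ be an orthonormal basis of the range of $SX$, and put $U=X(SX)^+E$. The kernels of $X$ and $SX$ agree. Hence $Xw=Uu$ for $u=E^\top SXw$, and $\|U\|_2\le2$. Thus $U$ is shared, with shares $X^{(q)}(SX)^+E$. Define
$$Z=\{(E^\top SXw,\ \tau,\ 1):\ \|SXw\|_2\le2\sqrt mM,\ \ \phi(w)\le\tau\le mM^2\},$$
$$P_1(u,\tau,1)=\tau+\sum_i\ell_i((Uu)_i).$$
The set $Z$ is public, convex and polynomially bounded. On it, $|(Uu)_i|\le H:=4\sqrt mM$.

If $\|Xw\|_\infty\le M$ and $P(w)\le P(0)$, then $\phi(w)\le mM^2$, so $Z$ has a point with $P_1=P(w)$. Conversely, from any $z\in Z$ the coordinator can find $\hat w$ with $P(\hat w)\le P_1(z)$ without communication. It therefore suffices to minimize $P_1$ over $Z$ within $\varepsilon$.

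*Interpolation.* Let $\kappa=\varepsilon/(16mM)$, and let $J=O(\log\Lambda)$ satisfy $2^J\kappa\ge2H+\kappa$. At the current point $z^\circ$, measure each prediction $(Uu^\circ)_i$ within $\kappa$, obtaining $b_i$. Let $\tilde\ell_i$ interpolate $\ell_i$ linearly at the knots $b_i$ and $b_i\pm2^j\kappa$ for $0\le j\le J$. Define $\tilde P_1$ using these losses.

Each $\tilde\ell_i$ is convex and $M$-Lipschitz, and $\tilde\ell_i\ge\ell_i$ on $[-H,H]$. It is an affine function plus a nonnegative combination of $O(J)$ absolute values. Up to an additive constant, $\tilde P_1$ thus has the form (2) with $n=O(mJ)$. The last coordinate of $z$ supplies the offsets, and $O(d)$ measurements give $c$ to sufficient precision.

Suppose $\kappa\le|v|\le2^J\kappa$. There is a knot $b_i+r$ where $r$ has the sign of $v$ and $|v|/2\le|r|\le|v|$. Convexity of $\tilde\ell_i$ and of $\ell_i$ gives
$$\frac{\tilde\ell_i(b_i+v/2)-\ell_i(b_i)}{|v|/2}\le\frac{\ell_i(b_i+r)-\ell_i(b_i)}{|r|}\le\frac{\ell_i(b_i+v)-\ell_i(b_i)}{|v|}.$$
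Hence $\tilde\ell_i(b_i+v/2)\le\frac12\big(\ell_i(b_i)+\ell_i(b_i+v)\big)$. For $|v|<\kappa$ the same inequality holds with an extra $M\kappa$, by the Lipschitz bound. The error in $b_i$ contributes at most another $M\kappa$. So for every $z\in Z$,
$$\tilde P_1\Big(\frac{z^\circ+z}2\Big)\le\frac{P_1(z^\circ)+P_1(z)}2+\frac\varepsilon8 .$$

Replace $z^\circ$ by an $\varepsilon/8$-minimizer of $\tilde P_1$. Since $P_1\le\tilde P_1$ on $Z$, the new optimality gap is at most half the old one plus $\varepsilon/4$. The gap at $(0,0,1)$ is polynomial, so $O(\log\Lambda)$ repetitions bring it below $\varepsilon$.

Altogether we use $\tilde O(m+d^2)$ measurements, each costing $O(sL)$ bits. For large $C_0$, the failure probabilities of the $O(\log^2\Lambda)$ stages sum to less than $0.001$. Halting the protocol if it exceeds the stated cost makes the communication bound hold in the worst case. ∎

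## Appendix B. Proof of the Lower Bound

Take a protocol for the separation problem that uses at most $C$ bits. By truncation, we may assume this bound also holds on inputs that violate the promise. All instances below have integer entries of magnitude at most $16$. Columns are numbered from $0$, unused columns are zero, and unused rows are $(1,0,\dots,0)$.

**Reduction to two parties.** Let $Q=1600\,md$. In a *random sharing* of $X$, servers $1,\dots,s-1$ receive independent uniform entries from $\{1,\dots,Q\}$, and server $s$ receives the remainder. For any distribution of $X$, some server $q<s$ exchanges at most $C/(s-1)$ bits in expectation.

Suppose Alice and Bob hold $X'$ and $X''$, with entries of magnitude at most $16$ and with $X'+X''=X$. They publicly draw uniform matrices $R_1,\dots,R_{s-1}$ as above. Alice plays server $q$ with $R_q+X'$. Bob plays the coordinator and all other servers, giving $R_j$ to server $j\ne q,s$ and $X''-\sum_jR_j$ to server $s$.

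All entries are at most $M$ in magnitude. The shares are within total variation $16md/Q=0.01$ of a random sharing of $X$. Alice and Bob stop if they exchange more than $100C/(s-1)$ bits.

**The term $sd^2$.** Let $r=\lfloor(d-1)/2\rfloor$, and let $Y\in\{0,1\}^{r\times r}$ be uniform. Consider the $2r$ linear forms
$$w_j-4w_{j-1}\quad(1\le j\le r),\qquad w_{r+i}-\sum_{j=1}^rY_{ij}w_j\quad(1\le i\le r).$$
For each form $f$, include the two examples whose inner products with $w$ are $w_0\pm4f(w)$. Setting $w_0=1$ and making all the forms vanish gives every example inner product $1$. The promise therefore holds.

Any separator has $w_0>0$. After scaling to $w_0=1$, it has $|f(w)|<\frac14$ for every form. Hence $w_j\ge3w_{j-1}$ for $1\le j\le r$, and distinct subsets of $w_1,\dots,w_r$ have sums at least $1$ apart. So $w_{r+i}$, together with $w_1,\dots,w_r$, determines row $i$ of $Y$.

Give all of $X$ to Alice. By Markov's inequality and the total variation bound, Bob recovers $Y$ with probability at least $0.97$. This requires $\Omega(r^2)$ bits, so $C=\Omega(sd^2)$.

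**The term $sm$.** Let $l$ be the largest integer with $4l-1\le m/2$. Razborov [18] showed that the following problem needs $\Omega(l)$ bits of randomized communication. Alice and Bob hold subsets of size $l$ of a universe of size $4l-1$, with at most one common element, and must decide whether the subsets are disjoint.

For $a,a'\in\{0,1,2\}^{4l-1}$, form two blocks of examples with inner products
$$(2-a_i)w_0+w_1\qquad\text{and}\qquad(2-a_i')w_0-w_1 .$$
If only $a$ contains a $2$, then $(w_0,w_1)=(2,1)$ satisfies the promise, and every separator has $w_1>0$. If only $a'$ contains a $2$, then $(2,-1)$ satisfies the promise, and every separator has $w_1<0$.

Alice and Bob use the sum of their indicator vectors for one block. For the other they use a public decoy with one entry $2$, with $2l-2$ entries $1$, and with zeros elsewhere. They permute each vector uniformly and assign the two vectors to $a$ and $a'$ by a fair coin, all with public randomness. The law of $X$ then depends only on whether the sets intersect. Choose the server $q$ for the equal mixture of these two laws. Its expected cost is at most $2C/(s-1)$ under each.

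Bob accepts if the simulation finishes and the sign of $w_1$ points to the decoy. If the sets are disjoint, he accepts with probability at least $0.96$. If they intersect, the two vectors are identically distributed, so $X$ is independent of the coin. He then accepts with probability at most $0.51$. A constant number of repetitions decides disjointness, so $C=\Omega(sm)$.

The two bounds together prove Theorem 2. ∎
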